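# Triangulations of the independent set polytope of a matroid in which a random line meets few simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skoda's algorithm finds the point where a half-line leaves the independent set polytope of a matroid by walking through simplices spanned by vertices. We ask whether these simplices can be taken from a single triangulation, fixed before the direction is known, without making the walk long. Consider a loopless matroid of rank $r\ge2$ on $n$ elements and a direction uniform in the standard simplex. We prove that there exists a triangulation in which the walk from Skoda's initial simplex has $O(n^{3/2}r^{1/2}\log n)$ steps on average. In a second, random triangulation it has $O(n^{5/2}r\log n)$ steps on average, each computed in exact real arithmetic with $O(n^4)$ calls to the greedy algorithm. The method also shows that every convex polytope of dimension $n$, whatever its number of vertices, has a triangulation without new vertices in which the segment between two independent uniform points meets $O(n^2\log n)$ simplices on average. For the cube, this last average is $\Omega(n^{3/2})$ in every triangulation.

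**Keywords:** Matroid, triangulation, random line, pivoting algorithm, greedy algorithm.

## 1 Introduction

Consider a loopless matroid $\mathcal M$ on $E=\{e_1,\dots,e_n\}$, with rank function $\mathrm{rk}$ and rank $r\ge2$. We identify a set with its incidence vector. By a theorem of J. Edmonds [7], the convex hull of the independent sets is

$$P(\mathcal M)=\{z\in\mathbb R^n_+\mid z(S)\le \mathrm{rk}(S)\text{ for all }S\subseteq E\}.$$

For a direction $u\geq 0$, the half-line $\Delta_u=\mathbb R_+u$ leaves this polytope at the point given by

$$(PL):\qquad \lambda(u)=\max\{\lambda\mid\lambda u\in P(\mathcal M)\}.$$

A. Skoda [14] solves $(PL)$ by pivoting, and uses it to compute the strength of a graph. His algorithm keeps $n$ vertices whose convex hull meets $\Delta_u$, beginning with $e_1,\dots,e_n$. It adds a vertex as far as possible above their hyperplane, and follows $\Delta_u$ through the resulting simplex. The entering vertex depends only on the current vertices; the direction decides which vertex leaves.

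Skoda observes about $n^2$ iterations in experiments. He obtains an average bound of $4n^5$ in a Bernoulli model, where the current point is assumed to lie well inside the successive simplices independently, with probabilities given by ratios of volumes. This assumption is not derived from a distribution of $u$. One obstacle is that the simplices built for different directions may overlap, so that meeting a simplex and visiting it are different events.

The obstacle disappears if all the simplices belong to one triangulation. This leads to our question: *does $P(\mathcal M)$ have a triangulation in which a random line meets only polynomially many simplices?* Our triangulations use only the vertices of the polytope. For half-lines we also require the initial simplex $\sigma_0=\mathrm{Conv}(0,e_1,\dots,e_n)$ to be a cell. Otherwise one could cone the boundary from the origin, and finding the first cell would be the problem $(PL)$ itself.

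Put $U=\mathrm{Conv}(e_1,\dots,e_n)$. All implied constants are absolute.

**Theorem 1.1** *There exists a triangulation of $P(\mathcal M)$ containing $\sigma_0$ such that, for $u$ uniform in $U$, the half-line $\Delta_u$ meets $O(n^{3/2}r^{1/2}\log n)$ cells on average.*

Thus some choice of entering vertices, made without looking at $u$, solves $(PL)$ in $O(n^2\log n)$ iterations on average. This choice is not Skoda's, and we make no claim about his own rule. It uses one random number for each independent set. A larger bound allows an effective construction.

**Theorem 1.2** *There is a random triangulation of $P(\mathcal M)$ containing $\sigma_0$, described by $nr$ independent real numbers, such that for $u$ uniform in $U$ and independent of these numbers, $\Delta_u$ meets $O(n^{5/2}r\log n)$ cells on average. Each cell is obtained from the preceding one by $O(n^4)$ calls to the greedy algorithm and polynomially many exact operations on real numbers.*

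For random segments, the matroid structure is not needed.

**Theorem 1.3** *Let $Q$ be a convex polytope of dimension $n\ge2$ with $N$ vertices.*

*(i) $Q$ has a triangulation in which the segment between two independent uniform points of $Q$ meets on average*

$$O\left(n^{3/2}\sqrt{\log n\cdot\min(\log N,\ n\log n)}\right)$$

*cells. In particular this average is $O(n^2\log n)$.*

*(ii) $Q$ has a random triangulation with the following property. For all $p,q\in Q$ and $0<\varepsilon<1$, if $y$ is uniform in $Q$ and independent of the triangulation, the segment $(1-\varepsilon)[p,q]+\varepsilon y$ meets on average $O\big(n^{3/2}\sqrt{\varepsilon^{-1}\log N\,\log(n/\varepsilon)}\big)$ cells.*

The average number of simplices met by a line was proposed by M.J. Todd [15] to compare triangulations of $\mathbb R^n$ in fixed point algorithms. It was related to surface area by Eaves and Yorke [6], and studied in dimension three by Aronov and Fortune [1]. Cubes, hypersimplices and the other alcoved $0/1$ polytopes [9] are triangulated by polynomially many hyperplanes, so every line meets few cells. This does not cover general matroid polytopes, which may have exponentially many facets. Backman and Liu [4] constructed regular unimodular triangulations of all matroid base polytopes. We know of no earlier polynomial bound, for general matroids, on the number of cells met by a random line.

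By duality, a line in a regular triangulation is a path of the shadow simplex method. The idea that random right-hand sides make the edges of such a path long is due to Kelner and Spielman [8]. Dadush and Hähnle [5] count the cones met by a random segment when all cones are wide. Bounds with a square root similar to ours appear in the work of Bach and Huiberts [3] and of Bach, Black, Huiberts and Kafer [2]. These results involve a roundness or width parameter, or a perturbation of the constraint matrix. Here the vertices are fixed and no such parameter occurs.

The central step is Theorem 2.1, in section 2. It bounds the probability that a wall is present in terms of the bending along the wall and the altitudes of the adjacent simplices. The bendings are then summed by convexity, and the altitudes by the divergence theorem. Section 3 proves Theorem 1.3. Section 4 proves Theorems 1.1 and 1.2, and ends with a lower bound for the polytope of a tree.

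## 2 Subdivisions defined by random heights

Let $Q\subset\mathbb R^n$ be a polytope of dimension $n$ with vertex set $V$. Given heights $(\omega_X)_{X\in V}$, define on $Q$

$$f(z)=\min\Big\{\sum\alpha_X\omega_X\ \Big|\ \alpha\ge0,\ \sum\alpha_X=1,\ \sum\alpha_XX=z\Big\}.$$

This function is convex and piecewise affine. The maximal sets on which it is affine are the *cells*. On a cell, $f$ equals an affine function $\varphi$ with $\varphi\le\omega$ on $V$, and the vertices of the cell are those with $\varphi(X)=\omega_X$. A *wall* is a common facet of two cells.

Fix a number $b_X$ and a colour $\kappa(X)$ for each vertex. Take independent exponential variables $T_k$ of mean 1, one for each colour, and put

$$\omega_X=b_X+\log T_{\kappa(X)}.\tag{1}$$

A nontrivial affine relation between the $\log T_k$ has probability zero. So, almost surely, every cell whose vertices have distinct colours is a simplex. We call such a cell *good*, and we call a wall *good* if both its cells are good. When all colours are distinct, we obtain a triangulation and all walls are good. Repeated colours are only needed in section 4.3.

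We write affine functions as $\varphi(z)=\varphi(0)+\langle a,z\rangle$, and denote by $d\varphi$ the Lebesgue measure in $(\varphi(0),a)$. For almost every $\varphi$, each colour has a unique vertex maximizing $\varphi(X)-b_X$, which we call *active*. Set

$$m_X(\varphi)=\begin{cases}e^{\varphi(X)-b_X}&\text{if $X$ is active,}\\0&\text{otherwise,}\end{cases}\qquad Z(\varphi)=\sum_{X\in V}m_X(\varphi).$$

The next formula is an analogue of the classical one for Poisson–Delaunay cells [12]. Products over a simplex run over its vertices.

**Lemma 2.1** *Let $\sigma$ be an $n$-simplex whose vertices lie in $V$ and have distinct colours. The probability that $\sigma$ is a cell, with affine function in $d\varphi$, is*

$$n!\,\mathrm{vol}(\sigma)\prod_{X\in\sigma}m_X(\varphi)\ e^{-Z(\varphi)}\,d\varphi .$$

**Proof:** The heights of the vertices of $\sigma$ are independent. The density of $\omega_X$ at $\varphi(X)$ is $we^{-w}$, where $w=e^{\varphi(X)-b_X}$. The map $\varphi\mapsto(\varphi(X))_{X\in\sigma}$ has Jacobian $n!\,\mathrm{vol}(\sigma)$.

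It remains to impose $\varphi<\omega$ at the other vertices. For a colour present in $\sigma$, this says that its vertex in $\sigma$ is active. For any other colour $k$, with active vertex $Y$, it says that $T_k>m_Y(\varphi)$, which has probability $e^{-m_Y(\varphi)}$. Multiplying these factors gives the formula. ∎

From now on, $W$ runs over the $(n-1)$-simplices whose vertices lie in $V$ and have distinct colours, and which are not contained in the boundary of $Q$. Let $\nu$ be a unit normal of $W$ and $\ell$ the signed distance to its hyperplane. We define:

- $p_W$, the probability that $W$ is a good wall;
- $L_W$, the jump of the normal derivative of $f$ across $W$ if $W$ is a wall, and $0$ otherwise;
- $\eta_W$, the sum of the altitudes $|\ell(X)|$ over the $X$ such that $\mathrm{Conv}(W,X)$ is a good cell.

**Theorem 2.1** *For every $W$,*

$$4p_W^2\le n\,\mathbb E(L_W)\,\mathbb E(\eta_W).$$

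**Proof:** Put $c_W=(n-1)!\,\mathrm{area}(W)$ and

$$d\mu=c_W\prod_{Y\in W}m_Y\ e^{-Z}\,d\varphi .$$

By Lemma 2.1, $\mathrm{Conv}(W,X)$ is a good cell with probability $\int m_X|\ell(X)|\,d\mu$. This is also true when $X$ lies in the hyperplane of $W$ or repeats one of its colours, since both sides then vanish. Hence

$$2p_W\le\int\sum_Xm_X|\ell(X)|\,d\mu,\qquad \mathbb E(\eta_W)=\int\sum_Xm_X\,\ell(X)^2\,d\mu.\tag{2}$$

The affine functions equal to $\omega$ at the vertices of $W$ form a line $\varphi_0+t\ell$. Those satisfying $\varphi\le\omega$ on $V$ correspond to an interval of values of $t$, possibly empty. It is bounded, because there are vertices on both sides of $W$. Almost surely no further vertex in the hyperplane of $W$ has $\varphi_0(X)=\omega_X$. Therefore the interval has positive length exactly when $W$ is a wall, and its length is $L_W$.

Fix a point $z_0$ with $\ell(z_0)=1$. We may use $\varphi(z_0)$ as the parameter on this line, and the map $\varphi\mapsto((\varphi(Y))_{Y\in W},\varphi(z_0))$ has Jacobian $c_W$. The computation of Lemma 2.1 then gives

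$$\mathbb E(L_W)=\int d\mu .$$

Adding a constant $s$ to $\varphi$ multiplies every $m_X$ by $e^s$. Moreover $\int_{\mathbb R} e^{js}\exp(-Ze^s)\,ds=(j-1)!\,Z^{-j}$. Integrating first over the constant term of $\varphi$, with $j=n$ and $j=n+1$, we get

$$\int\sum_Xm_X\,d\mu=n\int d\mu=n\,\mathbb E(L_W).\tag{3}$$

The theorem follows from (2), (3) and the Cauchy–Schwarz inequality. ∎

A second use of the Cauchy–Schwarz inequality gives, for functions $\alpha,\psi\ge0$ and a vector field $v$ on $Q$,

$$\sum_Wp_W\int_W\sqrt{\alpha\psi}\,|\langle\nu,v\rangle|\ \le\ \frac{\sqrt n}{2}\Big(\mathbb E\sum_WL_W\int_W\alpha\langle\nu,v\rangle^2\Big)^{1/2}\Big(\mathbb E\sum_W\eta_W\int_W\psi\Big)^{1/2}.\tag{4}$$

The last factor has a deterministic bound.

**Lemma 2.2** *(i) If $\psi\ge0$ is Lipschitz on $Q$, then*

$$\sum_W\eta_W\int_W\psi\le(n+1)\int_Q\Big(n\psi(z)+\max_{y\in Q}\langle\nabla\psi(z),z-y\rangle\Big)dz .$$

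*(ii) If all cells are good and $K\subseteq Q$ is the interior of a translate of $\varepsilon Q$, then*

$$\sum_W\eta_W\,\mathrm{area}(W\cap K)\le\frac{n(n+1)}{\varepsilon}\,\mathrm{vol}(K).$$

**Proof:** Let $\sigma$ be a good cell with barycenter $g$, facets $W_i$, outer unit normals $\nu_i$ and altitudes $\eta_i$. On $W_i$ we have $\langle z-g,\nu_i\rangle=\eta_i/(n+1)$. The divergence theorem for the field $\psi(z)(z-g)$ gives

$$\frac1{n+1}\sum_i\eta_i\int_{W_i}\psi=\int_\sigma\big(n\psi+\langle\nabla\psi,z-g\rangle\big).$$

We sum over the good cells. Since $g\in Q$ and the integrand on the right of (i) is nonnegative, (i) follows.

For (ii), apply the divergence theorem to $z-g$ on each $\sigma\cap K$, and sum. Write $g(z)$ for the barycenter of the cell adjacent to $z\in\partial K$ from inside, and $\nu_K$ for the outer normal. As $\int_{\partial K}\langle z,\nu_K\rangle=n\,\mathrm{vol}(K)$, we obtain

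$$\frac1{n+1}\sum_W\eta_W\,\mathrm{area}(W\cap K)=\int_{\partial K}\langle g(z),\nu_K\rangle\le\int_{\partial K}\max_{y\in Q}\langle y,\nu_K\rangle .$$

The last integral equals $\varepsilon^{n-1}n\,\mathrm{vol}(Q)=n\,\mathrm{vol}(K)/\varepsilon$. ∎

## 3 Random segments in a polytope

In this section all colours are distinct. We begin with an estimate in one variable.

**Lemma 3.1** *Let $F$ be convex and continuous on $[0,1]$, with $\max F-\min F\le B$. Let $D\ge2$, and suppose that $F(1)-F(1-\delta)$ and $F(0)-F(\delta)$ are at most $B\sqrt{D\delta}$ for $0<\delta\le1/2$. If $A\ge0$ and $A(t)\,dt\le dF'(t)$ as measures on $(0,1)$, then*

$$\int_0^1\sqrt{A(t)}\,dt=O\big(\sqrt{B\log D}\big).$$

**Proof:** By symmetry it suffices to treat $[1/2,1]$. We use right derivatives. Convexity gives $F'(1/2)\ge-2B$. For $k\ge2$ and $\delta=2^{-k}$, put $\beta_k=\delta\int_{1-2\delta}^{1-\delta}A$. The integral to be estimated is at most $\sum\sqrt{\beta_k}$. We have

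$$\sum_k\beta_k\le\int_{(1/2,1)}(1-t)\,dF'=F(1)-F(1/2)-\tfrac12F'(1/2)\le2B .$$

So the terms with $2^k\le D$ contribute at most $\sqrt{2B\log_2D}$. We also have

$$\beta_k\le\delta\big(F'(1-\delta)-F'(1/2)\big)\le B\sqrt{D\delta}+2B\delta\le3B\sqrt{D\delta}.$$

So the other terms are bounded by a geometric series of sum $O(\sqrt B)$. ∎

Let $z(t)$, $0\le t\le1$, be the affine parametrization of one of the two random segments of Theorem 1.3, and let $v=z'(t)$. In case (i), $z(t)=(1-t)p+tq$ with $p,q$ uniform, and we set $\varepsilon=1/2$. Almost surely the segment avoids the faces of dimension $n-2$, so the number of cells it meets is one plus the number of walls it crosses. Put $F(t)=\mathbb E f(z(t))$, where the mean is over the heights and the segment.

**Proposition 3.1** *There is a function $A\geq 0$ with $A(t)\,dt\le dF'(t)$ such that the average number of walls crossed is at most*

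$$\frac n2\sqrt{\frac{n+1}{\varepsilon}}\int_0^1\sqrt{A(t)}\,dt .$$

**Proof:** In case (i), condition on $p$ when $t\ge1/2$, and on $q$ when $t<1/2$. In both cases, $z(t)$ is then uniform in the interior $K$ of a homothetic copy of $Q$ of ratio at least $\varepsilon$, and $v$ is a function of $z(t)$. By a change of variables, the probability of crossing the area element $dS$ of $W$ during $dt$ is

$$\psi(z)\,|\langle\nu,v\rangle|\,dS\,dt,\qquad\text{where }\psi=\mathbf 1_K/\mathrm{vol}(K).$$

At such a crossing, the derivative of $t\mapsto f(z(t))$ jumps by $L_W|\langle\nu,v\rangle|$. Hence $dF'$ has density

$$A(t)=\mathbb E\sum_WL_W\int_W\psi\,\langle\nu,v\rangle^2,$$

where the mean includes the conditioning point. Apply (4) with $\alpha=\psi$, and then Lemma 2.2(ii). Averaging over the conditioning point by Jensen's inequality and integrating over $t$ gives the result. ∎

**Proof of Theorem 1.3:** Take $b_X=-\log\pi_X$, where $\pi$ is a positive probability vector on $V$. Then $\min_X T_X/\pi_X$ is exponential of mean 1. So $\mathbb E\min_X\omega_X=m$, where $m=\mathbb E\log T_k$. The convex function $\bar f=\mathbb Ef-m$ therefore satisfies

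$$0\le\bar f(z)\le\sum_X\alpha_X\log(1/\pi_X)\tag{5}$$

for every convex combination $z=\sum\alpha_XX$.

We first prove (ii), with $\pi$ uniform. Then $0\le\bar f\le\log N$. For $0\le\tau\le1$, the set $Q\cap(Q+\tau(q-p))$ contains $(1-\tau)Q+\tau q$, so it has at least a fraction $1-n\tau$ of the volume of $Q$. The laws of $z(t)$ and $z(t+\delta)$ are thus at total variation distance at most $\min(1,n\delta/\varepsilon)$. Lemma 3.1 applies with $B=\log N$ and $D=n/\varepsilon$, and Proposition 3.1 gives (ii).

For (i), let $B=(\mathbb E\,\bar f(q)^2)^{1/2}$. By convexity, $0\le F-m\le B$. Given $p$, the point $z(1-\delta)$ is uniform in $K=\delta p+(1-\delta)Q$, and $q\in K$ with probability $(1-\delta)^n\geq 1-n\delta$. Hence

$$F(1)-m=(1-\delta)^n\big(F(1-\delta)-m\big)+\mathbb E\big(\bar f(q)\mathbf 1_{q\notin K}\big)\le F(1-\delta)-m+B\sqrt{n\delta}.$$

The same holds at the other end. By Lemma 3.1 with $D=n$, the average number of walls crossed is $O(n^{3/2}\sqrt{B\log n})$, and some outcome of the heights does at least as well as the average. The uniform $\pi$ gives $B\le\log N$. It remains to find $\pi$ with $B=O(n\log n)$.

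The statement is affinely invariant. By John's theorem [11], we may suppose that $Q$ contains the unit ball and lies in the ball of radius $n$, both centered at $0$. For $k\ge1$ put $\varepsilon_k=2^{-k}/n$, and let $V_k$ be a maximal $\varepsilon_k$-separated subset of $V$. A comparison of volumes gives $|V_k|\le(1+2n/\varepsilon_k)^n$. Also $Q\subseteq\mathrm{Conv}(V_k)+\varepsilon_kQ$. Comparing support functions, we get $(1-\varepsilon_k)Q\subseteq\mathrm{Conv}(V_k)$. Define

$$\pi_X=\sum_{k:\ X\in V_k}\frac{2^{-k}}{|V_k|}.$$

This is positive, since $V_k=V$ for large $k$. Let $J$ be the first $k$ with $q\in(1-\varepsilon_k)Q$. Then $J>k$ has probability at most $n\varepsilon_k=2^{-k}$. By (5),

$$\bar f(q)\le\log(2^J|V_J|)=O\big(n(J+\log n)\big).$$

Therefore $B=O(n\log n)$. ∎

## 4 Algorithm based on a triangulation

Let $V$ now be the family of nonempty independent sets of $\mathcal M$, and let $Q=\mathrm{Conv}(V)$. The neighbours of the origin in $P(\mathcal M)$ are the singletons. Hence $Q=P(\mathcal M)\cap\{z(E)\ge1\}$, and $U$ is a facet of $Q$. Adding $\sigma_0$ to a triangulation of $Q$ gives a triangulation of $P(\mathcal M)$. With it we associate the following version of Skoda's scheme.

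**Algorithm**

**Step 1:** Set $W=U$.

**Step 2:** Let $h(z)=1$ be the equation of the hyperplane of $W$. If some cell has the form $\mathrm{Conv}(W,X)$ with $h(X)>1$, go to step 3. Otherwise stop and return $\lambda(u)=1/h(u)$.

**Step 3:** Replace $W$ by the facet through which $\Delta_u$ leaves this cell. Go to step 2.

For almost every $u$, the half-line avoids all faces of dimension $n-2$ of the triangulation of $Q$, and all walls whose hyperplane contains the origin. The steps are then well defined, and the number of iterations is one plus the number of walls of $Q$ crossed.

### 4.1 Control of the slopes

The half-line goes all the way to the boundary, where $f$ may be steep. We bound its slope by additions and exchanges, as Skoda does for the progress of his algorithm in [14, Theorem 4.1].

For $a\in\mathbb R^E$, put $H(a)=\max(0,\max_ea_e)$. Order the distinct nonnegative numbers among $0$ and the $a_e$. Two consecutive ones form a *gap*, whose *upper set* consists of the $e$ with $a_e$ at least the larger of the two. There are at most $n$ gaps, and their lengths add up to $H(a)$.

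**Lemma 4.1** *Let $S$ be the upper set of a gap of length $\gamma$. If $X\in V$ and $X(S)<\mathrm{rk}(S)$, then one addition or one exchange turns $X$ into some $Y\in V$ with $\langle a,Y-X\rangle\ge\gamma$.*

**Proof:** Choose $e\in S\setminus X$ with $(X\cap S)+e$ independent. If $X+e$ is independent, take $Y=X+e$. Otherwise its circuit contains some $e'\notin S$, and we take $Y=X+e-e'$. We have $a_e\ge\gamma$ and $a_e-a_{e'}\ge\gamma$. ∎

For a cell $\sigma$, let $H(\sigma)=H(a)$, where $a$ is the gradient of $f$ on $\sigma$.

**Proposition 4.1** *(i) If every addition or exchange changes the height by at most $\Gamma$, then $H(\sigma)\le n\Gamma$ for every cell $\sigma$.*

*(ii) Suppose that all colours are distinct and $b=0$. For every $n$-simplex $\sigma$ with vertices in $V$,*

$$\mathbb E\big(H(\sigma)\mid\sigma\text{ is a cell}\big)\le n\log(4n^4)+2n .$$

**Proof:** A cell has dimension $n$. So, for every nonempty $S$, it has a vertex $X$ with $X(S)<\mathrm{rk}(S)$. When $S$ is the upper set of a gap of length $\gamma$, Lemma 4.1 gives

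$$\gamma\le\varphi(Y)-\varphi(X)\le\omega_Y-\omega_X .$$

This proves (i).

For (ii), let $g$ be the barycenter of $\sigma$. The same remark shows that

$$g(S)\le\mathrm{rk}(S)-\frac1{n+1}\qquad\text{for all }S\neq\emptyset.\tag{6}$$

Integrate the formula of Lemma 2.1 over $\varphi(0)$. Given that $\sigma$ is a cell, the density of $a$ is then proportional to $e^{\Psi(a)}$, where

$$\Psi(a)=(n+1)\Big(\langle a,g\rangle-\log\sum_{X\in V}e^{\langle a,X\rangle}\Big).$$

The function $\Psi$ is concave and has bounded gradient. It tends to $-\infty$ at least linearly, since $g$ is interior to $Q$. Let $a^*$ maximize it. Concavity and an integration by parts give

$$\mathbb E\big(\Psi(a^*)-\Psi(a)\big)\le\mathbb E\langle\nabla\Psi(a),a^*-a\rangle=n.\tag{7}$$

Put $\Gamma=\log(4n^4)$, and suppose that $a$ has a gap of length at least $\Gamma$, with upper set $S$. Give each $X\in V$ a probability proportional to $e^{\langle a,X\rangle}$, and let $x$ be the mean of this distribution. In Lemma 4.1, each $Y$ comes from at most $n^2$ sets $X$. So the event $X(S)<\mathrm{rk}(S)$ has probability at most $n^2e^{-\Gamma}$, and

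$$x(S)\ge\mathrm{rk}(S)-n^3e^{-\Gamma}\ge\mathrm{rk}(S)-\frac1{2(n+1)} .$$

Decrease all the $a_e$ with $e\in S$ at unit speed. By (6), $\Psi$ increases at rate $(n+1)(x(S)-g(S))\ge1/2$ as long as the gap has length at least $\Gamma$. The other gaps keep their lengths. Shortening every long gap to $\Gamma$ in this way shows that

$$H(a)\le n\Gamma+2\big(\Psi(a^*)-\Psi(a)\big).$$

We conclude with (7). ∎

### 4.2 Average number of iterations

Take any heights of the form (1), and let $u$ be uniform in $U$ and independent of them. Put

$$\Lambda=\max_{X\in V}\frac{|\omega_X|}{|X|},$$

and let $H$ be the value of $H(\sigma)$ on the last cell met by $\Delta_u$.

**Proposition 4.2** *The average number of good walls crossed by $\Delta_u$ is at most*

$$n\sqrt{(n+1)\,r\log(n+1)\ \mathbb E\big(9\Lambda+H/n\big)}.$$

**Proof:** For $z\in Q$, put

$$s=z(E),\qquad \rho=(n-1)!\,s^{-n},\qquad\|z\|=\max_{S\ne\emptyset}\frac{z(S)}{\mathrm{rk}(S)},\qquad\delta=1+\frac1n-\|z\| .$$

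Then $1\le s\le r$ and $\delta\ge1/n$. If $z=su$ and $\lambda=\lambda(u)$, then $\|z\|=s/\lambda$.

By radial projection onto $U$, the half-line meets an area element $dS$ with probability $\rho\,|\langle\nu,z\rangle|\,dS$. Also, $\rho\,dz$ is the product of $ds/s$ and the law of $u$. We apply (4) with

$$v=z,\qquad\alpha=\rho\,\delta/s,\qquad\psi=\rho\,s/\delta .$$

Its left side is the quantity to be bounded.

*The first factor.* Let $F(s)=f(su)$ on $[1,\lambda]$. At a wall, $F'$ jumps by $L_W|\langle\nu,z\rangle|/s$. Therefore

$$\mathbb E\sum_WL_W\int_W\alpha\langle\nu,z\rangle^2\le\mathbb E\int_{(1,\lambda)}\Big(1-\frac s\lambda+\frac1n\Big)dF'(s).$$

With one-sided derivatives at the ends, the inner integral equals

$$\frac{F(\lambda)-F(1)-(\lambda-1)F'(1)}{\lambda}+\frac{F'(\lambda)-F'(1)}{n}.\tag{8}$$

The definitions give $|F(s)|\le\Lambda s$ and $F'(\lambda)\le H$.

The first cell contains all the singletons and a vertex $X$ with $|X|\ge2$. Its affine function satisfies

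$$(|X|-1)\,\varphi(0)=\sum_{e\in X}\omega_e-\omega_X ,$$

so $|\varphi(0)|\le4\Lambda$. Hence $F'(1)=F(1)-\varphi(0)\ge-5\Lambda$. It follows that (8) is at most $6\Lambda+(5\Lambda+H)/n\le9\Lambda+H/n$.

*The second factor.* Where it exists, the gradient of $\|\cdot\|$ is nonnegative. So its scalar product with $z-y$ is at most $\|z\|\le1$ for $y\in Q$. Since $\psi=(n-1)!\,s^{1-n}/\delta$, we get

$$n\psi+\langle\nabla\psi,z-y\rangle\le\psi\Big(1+(n-1)\frac{y(E)}s+\frac1\delta\Big)\le\frac{2nr}{s}\,\psi=2nr\,\frac\rho\delta .$$

Furthermore, since $\lambda\le n$,

$$\int_Q\frac\rho\delta\,dz=\mathbb E\int_{1/\lambda}^1\frac{dt}{t\,(1+1/n-t)}\le2\log(n+1).$$

By Lemma 2.2(i), $\sum_W\eta_W\int_W\psi\le4n(n+1)\,r\log(n+1)$. Substituting both bounds in (4) proves the proposition. ∎

**Proof of Theorem 1.1:** Take distinct colours and $b=0$. For $t\ge0$,

$$\mathbb P(|\log T_k|\ge t)\le2e^{-t}.\tag{9}$$

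So, for $t\ge\log(2n)$, we have $\mathbb P(\Lambda\geq t)\le2\sum_{j\ge1}n^je^{-tj}\le4ne^{-t}$. Thus $\mathbb E\Lambda=O(\log n)$.

Almost surely, a simplex $\sigma$ is the last cell exactly when it is a cell and contains $\lambda(u)u$. The second condition depends only on $u$. Proposition 4.1(ii) therefore gives $\mathbb EH=O(n\log n)$.

By Proposition 4.2, the average number of walls crossed is $O(n^{3/2}r^{1/2}\log n)$. Some outcome of the heights does at least as well as this average. ∎

### 4.3 A triangulation computed by the greedy algorithm

We now let the height be a concave function of one linear form. As in convex matroid optimization [10], this reduces the search for a vertex to polynomially many greedy computations. Put

$$c=(1,2,\dots,n),\qquad\kappa(X)=\langle c,X\rangle,\qquad G=2\log(4nr),\qquad b_X=-G\,\kappa(X)^2 .$$

Thus $\omega_X=\theta(\kappa(X))$, where $\theta(k)=-Gk^2+\log T_k$ for $1\le k\le nr$.

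Let $R=\max_k|\log T_k|$. By (9), $\mathbb ER=O(\log n)$, and the event $R<G/2$ has probability at least $1/2$. On this event all the second differences of $\theta$ are negative.

Call a weight vector *generic* if its coordinates are distinct and nonzero. A generic vector has a unique maximizer in $V$, which depends only on the order and signs of its coordinates. The greedy algorithm finds it, provided it returns the best singleton when all weights are negative.

**Lemma 4.2** *Suppose $R<G/2$. If $X$ is a vertex of a cell with gradient $a$, there is a $\tau$ such that $a-\tau c$ is generic and is maximized by $X$. Moreover, the vertices of a cell have distinct colours.*

**Proof:** Let $k=\kappa(X)$. By strict concavity, there is a nonempty open interval $I_k$ such that $\theta(j)\le\theta(k)+\tau(j-k)$ for all $j$ and all $\tau\in I_k$. For $Y\in V$, this gives

$$\langle a,Y-X\rangle\le\omega_Y-\omega_X\le\tau\langle c,Y-X\rangle .$$

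So $X$ maximizes $a-\tau c$ for every $\tau\in I_k$. Since $c$ is generic, $a-\tau c$ is generic for all but finitely many $\tau$. The interval depends only on $k$, so two vertices of the cell with colour $k$ maximize the same generic vector and are equal. ∎

**Proof of Theorem 1.2:** We have $\Lambda\le Gn^2r+R$. An addition or an exchange changes the colour by at most $n$, and hence the height by at most $2Gn^2r+2R$. By Proposition 4.1(i),

$$\mathbb E(9\Lambda+H/n)=O(n^2r\log n).$$

By Proposition 4.2, the average number of good walls crossed is $O(n^{5/2}r\log n)$.

Now condition on $R<G/2$. The $T_k$ remain independent, and the average is multiplied by at most 2. By Lemma 4.2, we almost surely have a triangulation in which all walls are good. This proves the bound on the number of cells.

It remains to carry out step 2. Let $\varphi_0$ be any affine function equal to $\omega$ at the vertices of $W$, and let $a_0$ be its gradient. If the next cell exists, its affine function has the form $\varphi_0+t(h-1)$. Its new vertex is therefore the unique minimizer of

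$$\frac{\omega_X-\varphi_0(X)}{h(X)-1}\qquad\text{over the }X\in V\text{ with }h(X)>1.\tag{10}$$

Identify $h$ with its vector of coefficients. By Lemma 4.2, this vertex maximizes a generic vector $w=a_0+th-\tau c$ for some $(t,\tau)$. The equations $w_e=0$ and $w_e=w_{e'}$ define $O(n^2)$ lines in the $(t,\tau)$-plane. They cut it into $O(n^4)$ open regions, and the output of the greedy algorithm is constant on each.

We run the greedy algorithm once in each region and minimize (10) over the outputs. If no output has $h(X)>1$, there is no next cell. Step 3 is a ratio test. ∎

### 4.4 Case of a tree

For the graphic matroid of a tree with $n$ edges, $P(\mathcal M)$ is the cube $[0,1]^n$. It gives a lower bound in the setting of Theorem 1.3(i).

**Proposition 4.3** *In every triangulation of $[0,1]^n$, the segment between two independent uniform points meets $\Omega(n^{3/2})$ cells on average.*

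**Proof:** Below, $c_1,c_2,\dots$ are positive absolute constants. We use the known fact that a polytope $C\subset\mathbb R^n$ with at most $4n$ facets satisfies

$$\mathrm{area}(\partial C)\ge c_1n\,\mathrm{vol}(C)^{1-1/n}.\tag{11}$$

To see it, let $C'$ be the intersection of the slabs $|\langle\nu_i,z\rangle|\le1$, where the $\nu_i$ are the unit facet normals of $C$. By Šidák's inequality [13], the standard Gaussian measure of $C'$ is at least the product of those of the slabs. Hence $\mathrm{vol}(C')\ge(2/3)^{4n}$. The area of $\partial C$ is at least $n$ times the mixed volume $V(C,\dots,C,C')$. By Minkowski's inequality [11], this mixed volume is at least $\mathrm{vol}(C)^{1-1/n}\mathrm{vol}(C')^{1/n}$, which gives (11).

Fix $t\in[1/4,1/3]$, and put $z=(1-t)p+tq$ and $v=q-p$. The rate of crossings at time $t$ is the integral, over the walls, of the density of $z$ multiplied by $\mathbb E(|\langle\nu,v\rangle|\mid z)$.

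The coordinates of $z$ are independent, with density $\min(z_e,t,1-z_e)/(t(1-t))$. So the law of $z$ is a mixture of the uniform laws on the boxes $K=\prod_e[w_e,1-w_e]$, where the $w_e$ are independent with density $(1-2w)/(t(1-t))$ on $[0,t]$. Let $D=\mathrm{diag}(w)$.

Given $z$, the $v_e$ are independent and uniform on intervals. If $z\in K$, these intervals contain $[-w_e,w_e]$. Centering the $v_e$ can only decrease the mean of $|\langle\nu,v\rangle|$, so Khintchine's inequality gives

$$\mathbb E(|\langle\nu,v\rangle|\mid z)\ge c_2|D\nu| .$$

The map $D^{-1}$ multiplies volumes by $1/\det D$, and areas with normal $\nu$ by $|D\nu|/\det D$. Hence the rate of crossings is at least $c_2\,\mathbb E\xi$, where $\xi$ is the area of the transformed walls inside $D^{-1}K$, divided by the volume of $D^{-1}K$.

By Hadamard's inequality, a simplex $\sigma$ in the cube has volume at most $n^{n/2}/n!\le(e/\sqrt n)^n$. Each piece $D^{-1}(\sigma\cap K)$ has at most $3n+1$ facets. By (11), its ratio of area to volume is at least $c_3n^{3/2}(\det D)^{1/n}$. For the box $D^{-1}K$, this ratio is $\sum_e2w_e/(1-2w_e)\le2n$. Summing over the pieces, we get

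$$2\xi+2n\ge c_3n^{3/2}(\det D)^{1/n}.$$

By Jensen's inequality, $\mathbb E(\det D)^{1/n}\ge\exp(\mathbb E\log w_e)\ge c_4$. Integrating over $t\in[1/4,1/3]$ proves the result for large $n$. For bounded $n$ it holds because at least one cell is met. ∎

## 5 Conclusion

A pivoting walk of Skoda's type can be confined to one triangulation and still be short on average, for a direction uniform in the standard simplex. No assumption on the successive simplices is needed. The resulting bound $O(n^2\log n)$ is close to the number of iterations reported in [14] for a different entering rule. The effective version is not meant to compete in running time with the fastest algorithms for $(PL)$.

Three questions remain open. For the segment between two uniform points, the best exponent of $n$ lies between $3/2$ and $2$, even for the cube. We do not know whether the bound of Theorem 1.1 can be reached by a triangulation whose pivots are computable in polynomial time. Nor do we know whether every matroid polytope has a triangulation in which every generic line meets polynomially many simplices.
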